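# Higher-order spatial sampling with no loss against unequal probability sampling with replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite population spread regularly over a $d$-dimensional cube at a resolution $h=O(n^{-1/d})$, with inclusion probabilities of order $n/N$ and bounded away from $1$. For any given integer $r$, we prove that there is a without-replacement design of fixed size $n$ with two properties. It is more efficient than multinomial sampling for every variable. It also gives the Horvitz-Thompson mean a variance $O(n^{-1-2s/d}+h^2n^{-2})$ when the expanded values have Hölder smoothness $s\le r$, with a logarithm in the second term if $s=1+d/2$. On regular grids, neither power can be improved in general by any design, while pivotal sampling cannot do better than $n^{-1-2/d}$.

## 1 Introduction

A spatial sampling design should be accurate for variables which vary smoothly over space. It should also be safe for the other variables of the survey. The classical form of the second requirement is that the variance never exceeds that of multinomial sampling (Gabler, 1984). This gives consistency under a moment condition, and makes the Hansen-Hurwitz (HH) variance estimator conservative. The property holds for Sampford sampling (Gabler, 1981) and conditional Poisson sampling (Qualité, 2008), which ignore space. Chauvet and Ruiz-Gazen (2017) proved it for ordered pivotal sampling (Deville and Tillé, 1998). The pivotal method underlies several spatial designs, see Grafström et al. (2012) and Chauvet and Le Gleut (2021).

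This leaves open how accurate a safe design can be. We answer this question for regularly spread populations, with inclusion probabilities of order $n/N$ and bounded away from $1$. For a population of resolution $h=O(n^{-1/d})$ in dimension $d$, we obtain a safe design under which the Horvitz-Thompson (HT) mean has a variance of order at most
$$n^{-1-2s/d}+h^2n^{-2}$$
for every smoothness $s$ up to a prescribed bound $r$. At $s=1+d/2$, the second term carries a logarithm. Under a mild separation condition, no design can improve on the first term. The second term is a rounding effect, which no design can avoid in general on a grid. Under the same separation condition, no fixed-size design with the Sen-Yates-Grundy property, and hence no version of pivotal sampling, goes below $n^{-1-2/d}$ for all linear trends. For a planar grid and $s=3$, the order $n^{-2}$ is thus replaced by $n^{-4}+n^{-2}N^{-1}$.

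In numerical integration, where the points may be placed anywhere, the rate $n^{-1-2s/d}$ goes back to Bakhvalov (1959). Unbiased rules attaining it are given by Haber (1967, 1969), Krieg and Novak (2017), Ullrich (2017) and Chopin and Gerber (2024). They use antithetic points, unequal weights or a random number of points, and do not guarantee the Monte Carlo variance as an upper bound. For scrambled point sets, that bound is known up to a factor which in general exceeds one (Owen and Pan, 2023). In finite populations, the cube method (Deville and Tillé, 2004; Grafström and Tillé, 2013), the Gram-Schmidt walk design (Harshaw et al., 2024) and kernel thinning (Dwivedi and Mackey, 2024) balance smooth variables. Their guarantees contain a rounding term of order at least $n^{-2}$. To our knowledge, the finite population rate above is new even without the safety requirement.

Our design leaves a few selections undecided between two close units, and uses them to cancel the errors made elsewhere. Passing rounding errors forward is an idea from Sigma-Delta quantization (Daubechies and DeVore, 2003). Two halves of the population correct each other, as in sample splitting (Schick, 1986). The comparison with multinomial sampling combines the theorem of Chauvet and Ruiz-Gazen with a minimax argument over stratifications. The outcome is an existence theorem, with large constants and non-explicit mixing weights. Section 2 contains the notations, and Section 3 the algorithm. The main results are proved in Section 4 and applied to regular grids in Section 5.

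## 2 Notations

The population is $U=\{1,\ldots,N\}$, and unit $k$ is located at $x_k\in[0,1)^d$. The inclusion probabilities $\pi_k$ have an integer sum $n$, and $\theta=n/N$. Let $I_k$ be the sample membership indicator and $\check y_k=y_k/\pi_k$. The HT-estimator of $t_y=\sum_k y_k$ is $\hat t_y=\sum_k I_k\check y_k$. A design is *more efficient than multinomial sampling* if, for every $y$,
$$V(\hat t_y)\le V(\hat t^{ms}_y)=\sum_{k\in U}\pi_k\left(\check y_k-t_y/n\right)^2. \tag{1}$$

For $s=j+\alpha$ with $j\ge0$ an integer and $0<\alpha\le1$, the Hölder norm $\|z\|_s$ of a function on $[0,1]^d$ is the largest of the supremum norms of its derivatives of order at most $j$ and the $\alpha$-Hölder constants of those of order $j$. We associate with $z$ the variable $y^z_k=\theta^{-1}\pi_kz(x_k)$. With equal probabilities, this is simply $z(x_k)$.

A vector $v\in\mathbb R^U$ is identified with the measure giving mass $v_k$ to $x_k$. We write $v(z)=\sum_kv_kz(x_k)$, and $v(f)=\sum_kv_kf_k$ for a family $(f_k)$. Thus $\hat t_{y^z}/N=I(z)/n$.

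Cubes are half-open. The following assumptions involve a constant $A\ge2$.

- **H1:** $A^{-1}\theta\le\pi_k\le\min(A\theta,\,1-A^{-1})$ for all $k$.
- **H2:** for some power of two $h\le \min(1,An^{-1/d})$, every dyadic cube of side $h$ in $[0,1)^d$ contains between $A^{-1}Nh^d$ and $ANh^d$ units.
- **H3:** the $\pi_k$ sum to at most $1-A^{-1}$ over any cube of side $A^{-1}n^{-1/d}$.

Assumption H3 is used only for lower bounds.

We now organize the population under H1 and H2. Fix an integer $r\ge1$, and let $\mathcal P$ be the space of polynomials of degree at most $r$. We use three large powers of two: $K=K(d,r)$, $L=L(A)\ge40A$, and $M=M(d,r,A)$, which is chosen last. Unless stated otherwise, $C$ denotes constants which depend on $d,r,A,K,L$ but not on $M$. We take $n$ larger than a constant depending on $M$. Smaller sizes are treated in the proof of Theorem 1.

**Halves.** H2 implies $Nh^d\ge1$. After multiplying $h$ by a bounded power of two, we may assume $Nh^d\ge24A$. The counting condition in H2 is preserved, and $h\le Cn^{-1/d}$. We call the dyadic cubes of side $h$ *tiles*.

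Split the units of each tile as evenly as possible between two halves $U^1$ and $U^2$. In each tile and each half, *mark* $\lfloor Nh^d/(24A)\rfloor$ units. This is at most one eighth of them, and at least $Nh^d/(48A)$. Everything below is defined separately in each half.

**Patches, nodes and blocks.** The *patches* are the dyadic cubes of side $\eta$, where $M\le n\eta^d<2^dM$. The *nodes of level* $\ell\ge0$ are the dyadic cubes of side $\rho_\ell=2^\ell\rho\le1$, where $\rho=2^{d+1}KM^2\eta$. The parent of a node $Q$ is denoted $Q^+$. We set
$$\delta_\ell=\max(2^{-r\ell-1}M^2\eta,\ Kh).$$
For $M$ large, $h\le\eta$ and $\delta_0=M^2\eta/2$.

Divide each node $Q$ into $K^d$ equal subcubes. For a subcube with centre $\xi$, choose $d$ disjoint dyadic cubes of side $M^2\eta$ inside $\xi+[0,\rho/(2K))^d$, one for each coordinate direction. These are the *blocks* of $Q$. A block $g$ thus has an associated centre $\xi_g$ and a direction $j_g$, and contains $m=M^{2d}$ patches. Distinct dyadic cubes have distinct centres, and all our centres lie on the lattice of step $\rho/(2K)$. The blocks of all nodes are therefore disjoint.

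**Levers.** Cut a block $g$ of a node of level $\ell$ into slabs of thickness $\delta_\ell$ across direction $j_g$. Match each tile of an odd-numbered slab with its translate in the next slab, and match their marked units. This gives disjoint ordered pairs $(k,l)$.

The pairs whose first unit lies in a given patch form a *lever*. A block contains $m_g\in\{m/2,m\}$ levers. The second units of a lever also lie in a single patch, and each patch meets at most one lever. A lever contains at least $M/(96A\theta)$ pairs. We write $i\in g$ and $i\in Q$ when lever $i$ belongs to block $g$, or to one of the blocks of $Q$.

**Clusters and strata.** Partition the units of each patch into *clusters* of between $L/\theta$ and $3L/\theta$ units, of which at most a quarter are marked. For $M$ large, it suffices to deal the units cyclically, marked units first. There are at most $CM$ clusters per patch.

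A *stratification* splits each cluster into two *strata* whose sizes differ by at most one. A stratum $c$ then contains $N_c\ge L/(5\theta)$ unmarked units. We number the patches along a path in which successive patches share a face, and we number the strata patch after patch.

## 3 Sampling Algorithms

Ordered pivotal sampling is used inside the strata. By Theorem 1 of Chauvet and Ruiz-Gazen (2017), applied to each coordinate, this design with probabilities $p_k$ summing to an integer $n_c\ge1$ satisfies
$$E\Big\|\sum_{k\in c}(I_k-p_k)f_k\Big\|^2\le\sum_{k\in c}p_k\|f_k\|^2-\frac1{n_c}\Big\|\sum_{k\in c}p_kf_k\Big\|^2 \tag{2}$$
for any Euclidean vectors $f_k$. Sampford sampling could be used instead.

Each lever $i$ will draw one of its pairs $(k_i,l_i)$ uniformly. Let $b_i$ be the vector equal to $1/2$ at $l_i$, to $-1/2$ at $k_i$ and to $0$ elsewhere. Let $\bar b_i=E(b_i)$ and $\tilde b_i=b_i-\bar b_i$. For a signed measure $\lambda$ of total mass zero, put
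$$|P|_Q=\sup_Q|\nabla P|,\qquad\|\lambda\|_Q=\sup\{|\lambda(P)|:P\in\mathcal P,\ |P|_Q\le1\}.$$
The levers of a node can cancel such a measure on $\mathcal P$, on average.

**Lemma 1.** *For $K$ large enough and any node $Q$ of level $\ell$, there are non-random linear forms $\sigma_g$, indexed by the blocks of $Q$, such that $\Lambda_Q(\lambda)=\sum_g\sigma_g(\lambda)\sum_{i\in g}\bar b_i$ satisfies*
$$\lambda+\Lambda_Q(\lambda)=0\ \text{ on }\mathcal P,\qquad|\sigma_g(\lambda)|\le\frac{C_0\|\lambda\|_Q}{K^dm\delta_\ell}, \tag{3}$$
*where $C_0$ depends only on $d$ and $r$.*

**Proof.** Here all constants depend only on $d$ and $r$. By scaling and equivalence of norms on $\mathcal P$, the second derivatives of $P$ are $O(|P|_Q/\rho_\ell)$ on $Q$. The block $g$ lies within $O(\rho_\ell/K)$ of $\xi_g$, and $h\le\delta_\ell/K$. Hence, for $i\in g$,
$$b_i(P)=\frac{\delta_\ell}2\left\{\partial_{j_g}P(\xi_g)+O(K^{-1})|P|_Q\right\}. \tag{4}$$

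Let $u_g=2(m_g\delta_\ell)^{-1}\sum_{i\in g}\bar b_i$ and $[P,P']=K^{-d}\sum_gu_g(P)u_g(P')$. By (4) and a Riemann sum, $[P,P]$ differs from the mean of $|\nabla P|^2$ over $Q$ by $O(K^{-1})|P|_Q^2$. That mean is at least a constant times $|P|_Q^2$, so the same is true of $[P,P]$ for $K$ large.

Therefore $\lambda=[P_\lambda,\cdot]$ on $\mathcal P$, for a polynomial $P_\lambda$ which is unique up to a constant and satisfies $|P_\lambda|_Q=O(\|\lambda\|_Q)$. Take $\sigma_g(\lambda)=-2u_g(P_\lambda)/(K^dm_g\delta_\ell)$. ∎

To *round* a number $a$ means to draw an integer in $\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. The *rounding error* is this integer minus $a$. Every draw below uses fresh independent randomness.

**Algorithm 1** (for a given stratification)

- **Step 0.** Round $\sum_{k\in U^1}\pi_k$, with error $F$. Add $F$ in equal shares to the probabilities of the marked units of $U^1$, and subtract it likewise in $U^2$. The new vector $\pi'$ has an integer sum in each half.

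- **Step 1**, independently in each half.
  - Each lever draws a pair, and its two units are *reserved*. Let $J_k$ indicate that $k$ is reserved, $\omega_k=E(J_k)$, $w_k=\pi'_k-\omega_k/2$ and $\alpha_k=w_k/(1-\omega_k)$.
  - For each stratum $c$, round the sum of the $w_k$ over strata $1,\ldots,c$, with error $F_c$. Set $F_0=0$.
  - In stratum $c$, apply ordered pivotal sampling with the probabilities
$$p_k=\alpha_k(1-J_k)+\frac{1(k\text{ unmarked})}{N_c}\Big\{F_c-F_{c-1}+\sum_{j\in c}\alpha_j(J_j-\omega_j)\Big\}.$$
  - Set $Z_k=1$ if $k$ is selected, $Z_k=1/2$ if $k$ is reserved, and $Z_k=0$ otherwise.
  - For each patch $t$, let $e_t$ be the restriction of $Z-\pi'$ to $t$, modified as follows. If $c$ is the last stratum of patch $t$, transfer a mass $F_c$ from $e_t$ to $e_{t+1}$, at a fixed point of their common face.

- **Step 2.** In each half, visit the nodes $Q$ by increasing level.
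  - At level $0$, let $\lambda_Q=\sum_{t\subset Q}e_t$, where the $e_t$ are those of the **other** half. At higher levels, let $\lambda_Q$ be the sum of the residuals $R_{Q'}$ of the children of $Q$ in the **same** half.
  - In each block $g$ of $Q$, round $m_g\{1+\sigma_g(\lambda_Q)\}/2$. Give the sign $\varepsilon_i=+1$ to a simple random sample of that many levers, and $\varepsilon_i=-1$ to the others.
  - Select $l_i$ if $\varepsilon_i=+1$, and $k_i$ otherwise. Define the residual $R_Q=\sum_{i\in Q}\varepsilon_ib_i-\Lambda_Q(\lambda_Q)$.

The final indicator vector is $I=Z+\sum_i\varepsilon_ib_i$. Let $Q(t)$ be the node of level $0$ containing patch $t$, and let $\Lambda_{Q^+}=0$ if $Q$ is the whole cube. With superscripts denoting the halves, put
$$G^1=\sum_t\big\{e^1_t+\Lambda^2_{Q(t)}(e^1_t)\big\},\qquad H^1=\sum_Q\big\{R^1_Q+\Lambda^1_{Q^+}(R^1_Q)\big\},$$
and define $G^2,H^2$ symmetrically.

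**Proposition 1.** *Under H1 and H2, and for $K$, $M$, $n$ large enough, Algorithm 1 defines a without-replacement design of size $n$ with inclusion probabilities $\pi$. We have*
$$I-\pi'=G^1+G^2+H^1+H^2. \tag{5}$$
*Given $F$, the four terms are centred, and they are pairwise uncorrelated except possibly for the pair $(H^1,H^2)$. The summands of $H^1$ are uncorrelated, and so are those of $H^2$.*

**Proof.** Step 0 changes each probability by at most $48A\theta/n$. So $\pi'$ satisfies H1 with $2A$ in place of $A$, and $E(\pi')=\pi$. We now condition on $F$.

*Step 1 is well defined.* We have $\omega_k\le96A\theta/M$. For $M$ large, this gives $\theta/(4A)\le w_k\le2A\theta$ and $0\le\alpha_k\le\min(1,C\theta)$. A stratum contains at most two reserved units, so the term in braces in $p_k$ is at most $4$ in absolute value. As $4/N_c\le\theta/(2A)$, we get $0\le p_k\le1$. Reserved units have $p_k=0$. The sum
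$$n_c=\sum_{k\in c}p_k=\sum_{k\in c}w_k+F_c-F_{c-1}$$
is an integer between $1$ and $7AL$.

The $w_k$ have an integer total in each half, so the last $F_c$ is zero and $\sum_kZ_k=n$. Also $E(p_k)=w_k$, whence $E(Z)=\pi'$.

The number of reserved units in a patch is not random. It follows that $e_t$ has total mass zero. It is centred, is carried by the closed patch, and has total variation at most $CM$. Thus $\|e_t\|_{Q(t)}\le CM\eta$, and (3) gives
$$|\sigma_g(e_t)|\le\frac C{mM}\quad\text{for the blocks }g\text{ of }Q(t). \tag{6}$$

*Step 2 is well defined.* We need $|\sigma_g(\lambda_Q)|\le1$. At level $0$, this follows from (6) for $M$ large, since a node contains $Cm$ patches.

Suppose that it holds at a node $Q$ of level $\ell$. In each block, $|\sum_{i\in g}\varepsilon_i-m_g\sigma_g(\lambda_Q)|\le2$. By (4), and as $m\ge K$ for $M$ large,
$$\|R_Q\|_{Q^+}\le\|R_Q\|_Q\le C_1K^{d-1}m\delta_\ell,$$
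with $C_1$ depending only on $d$ and $r$. Since $\delta_\ell\le2^r\delta_{\ell+1}$, the blocks $g$ of $Q^+$ satisfy $|\sigma_g(R_Q)|\le2^rC_0C_1/K$. We fix $K$ so that this is at most $2^{-d}$. Summing over the $2^d$ children completes the induction. Step 2 selects exactly one unit from each reserved pair, so the sample size is $n$.

*Decomposition and moments.* Identity (5) follows from $\sum_te_t=Z-\pi'$ in each half and from the linearity of $\Lambda_Q$. The terms $G^1$ and $G^2$ are centred functions of Step 1 in the first and the second half, so they are independent.

Given Step 1 in the first half, the $e^2_t$ are still centred. By linearity and induction on the level, so are the $\lambda^1_Q$, the signs of the first half, and the $R_Q^1$. Hence $H^1$ is centred and uncorrelated with $G^1$.

Next, let $\mathcal F_Q$ be generated by Step 1 in the second half, and by the pairs and signs of the nodes visited before $Q$ in the first half. Then $\lambda^1_Q$ is $\mathcal F_Q$-measurable. The pairs of $Q$ are independent of $\mathcal F_Q$ and the signs of $Q$ taken together. Therefore $E(R^1_Q\mid\mathcal F_Q)=0$. The summands of $H^1$ are thus martingale differences, and they are uncorrelated with $G^2$. The same holds with the halves exchanged, and $E(I)=\pi$ follows. ∎

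Two patches of the same half are called *neighbours* if they are equal, are successive on the path, or meet the same lever. A patch has at most four neighbours. Given $F$, the variables $(e_t,(Z_k)_{k\in t})$ attached to two patches which are not neighbours are independent.

## 4 Comparison of the Sampling Algorithms

We first show that, for any finite list of variables, some stratification does at least as well as multinomial sampling for the sum of their variances.

**Proposition 2.** *Under H1 and H2, the constants $L$ and $M$ can be chosen so that the following holds for $n$ large enough. For any Euclidean vectors $f_1,\ldots,f_N$, of any dimension, there is a stratification for which Algorithm 1 satisfies*
$$E\|I(f)-\pi(f)\|^2\le\sum_{k\in U}\pi_k\|f_k\|^2.$$

**Proof.** For a set $B$ of units, let
$$\nu(B)=\theta\max_{|a_k|\le1}\Big\|\sum_{k\in B}a_kf_k\Big\|=\theta\max_{\|u\|=1}\sum_{k\in B}|\langle u,f_k\rangle|.$$
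Let $\Gamma$ be the sum of $\nu(B)^2$ over all clusters of both halves. We show that the stratification gains a fixed multiple of $\Gamma$, and that all the remaining terms are at most $C\Gamma/M$.

Taking random signs for the $a_k$, and using the subadditivity of $\nu$, we get
$$\theta^2\sum_{k\in U}\|f_k\|^2\le\Gamma,\qquad\sum_t\nu(t)^2\le CM\Gamma,\qquad\nu(U)^2\le n\Gamma. \tag{7}$$
Here $t$ stands for the units of a patch in one half. For a lever $i$, let $\nu_i=M^{-1}\sum\nu(t)$, the sum being over the one or two patches that it meets. For a node, let $\nu_Q=m^{-1}\sum_{i\in Q}\nu_i$, with $\nu_{Q^+}=0$ if $Q$ is the whole cube. A node has at most $Cm$ levers, so (7) gives
$$m\sum_Q\nu_Q^2\le C\sum_i\nu_i^2\le C\Gamma/M. \tag{8}$$
Since $\omega_k\le C\theta/M$, any random variable $X$ with $|X|\le1$ satisfies
$$\|E\{Xb_i(f)\}\|\le C\nu_i,\quad\text{and hence}\quad\|\Lambda_Q(\lambda)(f)\|\le Cm\nu_Q\max_g|\sigma_g(\lambda)|. \tag{9}$$
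We condition on $F$ in parts (a) to (e).

*(a) Choice of the stratification.* In a cluster $B$, take $u$ attaining $\nu(B)$, and let $v_k=\langle u,f_k\rangle$. The stratum $B_+$ receives the larger values $v_k$, and $B_-$ the smaller ones. This choice does not depend on $F$. Put $S_\pm=\sum_{B_\pm}w_kv_k$.

Let $\tau$ separate the two sets of values. By symmetry, assume $\tau\ge0$. Then
$$\sum_{B_+}w_k|v_k|=S_+\ge\tau\sum_{B_+}w_k,\qquad\sum_{B_-}w_k|v_k|\le2\tau\sum_{B_-}w_k-S_-.$$
The $w_k$ lie between $\theta/(4A)$ and $2A\theta$, and the two strata have comparable sizes. Hence
$$S_+^2+S_-^2\ge c_A\,\nu(B)^2, \tag{10}$$
where $c_A>0$ depends only on $A$.

*(b) Variance of Step 1.* We apply (2) given all the $J_k$ and $F_c$. By Jensen's inequality and (10), the expected conditional variance of $Z(f)$ is at most
$$\sum_kw_k\|f_k\|^2-\frac{c_A}{7AL}\Gamma.$$
Let $\bar f_c$ be the mean of $f$ over the unmarked units of stratum $c$, and $d_k=\alpha_k(\bar f_c-f_k)$ for $k\in c$. The conditional mean of $(Z-\pi')(f)$ is
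$$\sum_c(F_c-F_{c-1})\bar f_c+\sum_k(J_k-\omega_k)(f_k/2+d_k),$$
and the two sums are independent. If $c$ lies in cluster $B$, then $\|\bar f_c\|\le5\nu(B)/L$. The first sum therefore has a variance at most $\sum_c\|\bar f_c\|^2\le50\Gamma/L^2$.

By the independence of the levers, the second sum has a variance at most
$$\sum_iE\Big\|\frac{f_{k_i}+f_{l_i}}2+d_{k_i}+d_{l_i}\Big\|^2\le\sum_iE\Big\|\frac{f_{k_i}+f_{l_i}}2\Big\|^2+C\theta\sum_c\sum_{k\in c}\omega_k\big(\|f_k\|^2+\|\bar f_c\|^2\big),$$
where we used $\alpha_k\le C\theta$. By Jensen's inequality and (7), the last term is at most $C\theta^2M^{-1}\sum_k\|f_k\|^2\le C\Gamma/M$.

The parallelogram identity gives
$$\sum_iE\Big\|\frac{f_{k_i}+f_{l_i}}2\Big\|^2+\sum_iE\|b_i(f)\|^2=\sum_k\frac{\omega_k}2\|f_k\|^2.$$
We fix $L$ so that $\gamma=c_A/(7AL)-50/L^2$ is positive, and obtain
$$E\|(Z-\pi')(f)\|^2+\sum_iE\|b_i(f)\|^2\le\sum_k\pi'_k\|f_k\|^2-\gamma\Gamma+C\Gamma/M. \tag{11}$$

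*(c) The terms $G^1$ and $G^2$.* The vector $G^1(f)$ is the contribution of the first half to $(Z-\pi')(f)$, plus $\sum_tY_t$ with $Y_t=\Lambda^2_{Q(t)}(e^1_t)(f)$. By (6) and (9), $\|Y_t\|\le C\nu_{Q(t)}/M$. The $Y_t$ are centred, and only neighbours can be correlated. So (8) gives $E\|\sum_tY_t\|^2\le C\Gamma/M$.

For the cross term, $E\{\sigma_g(e_t)Z_k\}$ vanishes unless $k$ lies in a neighbour $t'$ of $t$. In that case it is at most $C\theta/(mM)$ in absolute value, by (6) and because $Z_k\ge0$. Using (9), then (7) and (8), the cross term is at most
$$\frac CM\sum_t\nu_{Q(t)}\sum_{t'\text{ neighbour of }t}\nu(t')\le\frac CM\Big(m\sum_Q\nu_Q^2\Big)^{1/2}\Big(\sum_t\nu(t)^2\Big)^{1/2}\le\frac{C\Gamma}M.$$
The same holds in the second half, so that
$$E\|G^1(f)\|^2+E\|G^2(f)\|^2\le E\|(Z-\pi')(f)\|^2+C\Gamma/M. \tag{12}$$

*(d) The terms $H^1$ and $H^2$.* Let $(\kappa_{ij})$ be the covariance matrix of the signs of $Q$ given $\mathcal F_Q$. The blocks are conditionally independent. Within a block, the signs are exchangeable and their sum has a variance at most $1$. Hence $\sum_j|\kappa_{ij}|\le2$.

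Write $R_Q=\sum_i\varepsilon_i\tilde b_i+\sum_i\{\varepsilon_i-E(\varepsilon_i\mid\mathcal F_Q)\}\bar b_i$. The $\tilde b_i$ are independent and centred, and they are independent of the signs. Therefore
$$E(R_QR_Q^\top\mid\mathcal F_Q)=\sum_{i\in Q}E(\tilde b_i\tilde b_i^\top)+\sum_{i,j\in Q}\kappa_{ij}\bar b_i\bar b_j^\top. \tag{13}$$
For $i\in Q$ and a block $g$ of $Q^+$, we have $\|b_i\|_{Q^+}\le C\delta_\ell$, so $|\sigma_g(b_i)|\le C/m$ by (3). From (9) and (13),
$$E\|R_Q(f)\|^2\le\sum_{i\in Q}\big\{E\|b_i(f)\|^2+C\nu_i^2\big\},$$
$$E\{\sigma_g(R_Q)^2\}\le C/m,\qquad\|E\{\sigma_g(R_Q)R_Q(f)\}\|\le C\nu_Q.$$
Adding $\Lambda_{Q^+}(R_Q)(f)$ to $R_Q(f)$ thus increases its second moment by at most $Cm(\nu_{Q^+}^2+\nu_Q\nu_{Q^+})$. The summands of $H^1$ and of $H^2$ are uncorrelated, so (8) gives
$$E\|H^1(f)\|^2+E\|H^2(f)\|^2\le\sum_iE\|b_i(f)\|^2+C\Gamma/M. \tag{14}$$

*(e) The covariance of $H^1$ and $H^2$.* Given Step 1 in both halves, these terms are independent. We may therefore replace the residuals by their conditional means $\bar R_Q$. These satisfy
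$$\bar R_Q=\sum_g\sigma_g(\bar\lambda_Q)\sum_{i\in g}\tilde b_i,$$
where $\bar\lambda_Q=\lambda_Q$ at level $0$, and $\bar\lambda_Q$ is the sum of the $\bar R_{Q'}$ of the children otherwise.

Thus $\bar R^1_Q$ is linear in the $e^2_t$, with coefficients depending only on the pairs drawn in the first half, and symmetrically. Given all the pairs, the families $(e_t^1)$ and $(e_t^2)$ are independent. So we may also replace each $e_t$ by its conditional mean $\bar e_t$. This is a centred function of the pair drawn by the lever which meets $t$, or zero if there is no such lever.

Now expand the recursion. At level $\ell$, $\bar R^1_Q$ is a sum of terms, each of which depends on $\ell+1$ levers of the first half and one lever of the second half. Each term has mean zero with respect to any one of its levers when the others are fixed. Two terms involving different sets of levers are therefore orthogonal. A term from $H^1$ and a term from $H^2$ can involve the same set only if both come from the same node $Q$ of level $0$.

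Put $X_i=\{\tilde b_i+\Lambda_{Q^+}(\tilde b_i)\}(f)$. For levers $i$ and $j$ of $Q$ in the first and second halves, at most four products remain, each of the form
$$\big\langle E\{\sigma(\bar e^1_t)X_i\},\,E\{\sigma'(\bar e^2_{t'})X_j\}\big\rangle.$$
Here $t$ meets $i$, $t'$ meets $j$, and $\sigma,\sigma'$ are linear forms attached to blocks of $Q$. By (6) and (9), the first factor has a norm at most $C(\nu_i+\nu_{Q^+})/m$, and likewise for the second. Summing over $i$, $j$ and $Q$, we obtain
$$|E\langle H^1(f),H^2(f)\rangle|\le C\sum_Q\nu_Q^2\le C\Gamma/M, \tag{15}$$
where the sum runs over the nodes of both halves.

*(f) Conclusion.* By (7), Step 0 contributes $E\|(\pi'-\pi)(f)\|^2\le C\nu(U)^2/n^2\le C\Gamma/M$, as $n\ge M$. Proposition 1, together with (11), (12), (14) and (15), gives
$$E\|I(f)-\pi(f)\|^2\le\sum_k\pi_k\|f_k\|^2-(\gamma-C/M)\Gamma.$$
Neither $\gamma$ nor $C$ depends on $M$ or on $f$, so we may fix $M\ge C/\gamma$. ∎

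We turn to smooth variables. Let
$$\psi_s=\begin{cases}n^{-1-2s/d}+h^2n^{-2}&\text{if }s\ne1+d/2,\\ n^{-1-2s/d}+h^2n^{-2}\log(en)&\text{if }s=1+d/2.\end{cases}$$

**Proposition 3.** *Under H1 and H2, for any stratification and any $0<s\le r$, Algorithm 1 satisfies $V\{I(z)/n\}\le C\psi_s\|z\|_s^2$, where $C$ depends only on $d,r,A,s$.*

**Proof.** The constants may now depend on $M$ and $s$, and $\rho$ is of order $n^{-1/d}$. Take $\|z\|_s\le1$. The two halves have the same number of marked units in each tile, so $|(\pi'-\pi)(z)|\le Ch^{\min(s,1)}$. The square of this bound is at most $Cn^2\psi_s$. It remains to bound the four terms of (5), given $F$.

Each summand of $G^1$ has bounded total variation, is carried by a closed cube of side $\rho$, and vanishes on $\mathcal P$ by (3). Subtracting a Taylor polynomial from $z$ shows that its value at $z$ is $O(\rho^s)$. There are at most $n$ summands, and only neighbours can be correlated. Hence $E\{G^1(z)^2\}\le Cn^{1-2s/d}$.

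A summand of $H^1$ of level $\ell$, evaluated at $z$, is a linear combination of differences $z(x_l)-z(x_k)$ with $|x_l-x_k|\le C\delta_\ell$. The absolute values of the coefficients have a bounded sum. If $s<1$, each summand is $O(\rho^s)$, and we get the bound $Cn^{1-2s/d}$ again.

Let $s\ge1$. Unless $Q$ is the whole cube, the summand is carried by $Q^+$ and vanishes on $\mathcal P$. On $Q^+$, the function $z$ minus a Taylor polynomial has a Lipschitz constant $O(\rho_\ell^{s-1})$. The summand is therefore $O(\delta_\ell\rho_\ell^{s-1})$. This also holds for the whole cube, where $\rho_\ell=1$. There are $\rho_\ell^{-d}$ nodes of level $\ell$ and the summands are uncorrelated, so
$$E\{H^1(z)^2\}\le C\sum_\ell\rho_\ell^{2s-2-d}\big(4^{-r\ell}\rho^2+h^2\big).$$
As $s\le r$, the first part is a convergent geometric series, of order $\rho^{2s-d}\le Cn^{1-2s/d}$. The second part is $O(h^2)$ if $s>1+d/2$, and $O(h^2\log(en))$ if $s=1+d/2$. If $s<1+d/2$, it is $O(h^2\rho^{2s-2-d})=O(\rho^{2s-d})$. The terms $G^2$ and $H^2$ are treated in the same way. ∎

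**Theorem 1.** *Assume H1 and H2, and let $r\ge1$ be an integer. There is a without-replacement design of fixed size $n$, with inclusion probabilities $\pi$, such that:*

1. *it is more efficient than multinomial sampling, that is, (1) holds for every variable $y$;*
2. *for every $0<s\le r$ and every $z$, we have $V(\hat t_{y^z}/N)\le C\psi_s\|z\|_s^2$, where $C$ depends only on $d,r,A,s$.*

**Proof.** If $n$ is below the threshold required above, ordered pivotal sampling on $U$ has both properties, by (2).

Otherwise, let $\Sigma_1,\ldots,\Sigma_T$ be the covariance matrices of $I$ under the finitely many stratifications, and let $D=\operatorname{diag}(\pi)$. Every positive semidefinite matrix $W$ is the Gram matrix of some vectors $f_k$. Proposition 2 therefore gives $\min_j\operatorname{tr}\{W(\Sigma_j-D)\}\le0$.

The positive semidefinite matrices of trace one form a compact convex set. By the minimax theorem, there are probabilities $q_j$ such that $\operatorname{tr}\{W(\sum_jq_j\Sigma_j-D)\}\le0$ for all of them. In other words, $D-\sum_jq_j\Sigma_j$ is positive semidefinite.

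Draw a stratification with the probabilities $q_j$, and run Algorithm 1. All the components of this mixture have the same mean $\pi$, so its covariance matrix is $\sum_jq_j\Sigma_j$. The second property follows from Proposition 3. As the size is fixed, $V(\hat t_y)=V\{I(f)\}$ with $f_k=\check y_k-t_y/n$. This is at most $\sum_k\pi_kf_k^2$, which is (1). ∎

The two properties combine for variables which are only partly smooth. By the triangle inequality, for any $y$, any trend $z$ and any $s\le r$,
$$V(\hat t_y/N)^{1/2}\le V(\hat t^{ms}_{y-y^z}/N)^{1/2}+C\psi_s^{1/2}\|z\|_s.$$
Up to the last term, the HT-estimator does as well as multinomial sampling would do if the trend were known and subtracted. Also, for $n\ge2$, the HH-variance estimator has the bias $n(n-1)^{-1}\{V(\hat t^{ms}_y)-V(\hat t_y)\}$ under any fixed-size design (see Chauvet and Ruiz-Gazen, 2017, Section 4). It is therefore conservative under the design of Theorem 1.

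We now compare this design with its competitors. The first part of the next theorem adapts the classical argument of Bakhvalov (1959).

**Theorem 2.** *Assume H3, and consider any without-replacement design with inclusion probabilities $\pi$.*

1. *For every $s>0$, $\sup_{\|z\|_s\le1}V(\hat t_{y^z}/N)\ge c\,n^{-1-2s/d}$, where $c>0$ depends only on $d,A,s$.*
2. *If the size is fixed and the second-order inclusion probabilities satisfy $\pi_{kl}\le\pi_k\pi_l$ for $k\ne l$, then one of the $d$ coordinate functions $z$ satisfies $V(\hat t_{y^z}/N)\ge(8dA^3)^{-1}n^{-1-2/d}$.*

**Proof.** Let $u=A^{-1}n^{-1/d}$, and cover the unit cube with a grid of cubes of side $u$. Take a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^d$, and let $\varphi_j$ be its rescaled copy on the $j$-th cube. By the Cauchy-Schwarz inequality and H3,
$$V\{I(\varphi_j)\}\ge\pi(\varphi_j^2)-\pi(\varphi_j)^2\ge\pi(\varphi_j^2)/A.$$
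Averaging over translations of the grid, we find one with $\sum_j\pi(\varphi_j^2)\ge n\int\varphi^2$. For a small constant $c'$, all the functions $z=c'u^s\sum_j\pm\varphi_j$ satisfy $\|z\|_s\le1$. The average of $V\{I(z)\}$ over the signs is $c'^2u^{2s}\sum_jV\{I(\varphi_j)\}$, which proves the first part.

For the second part, $\Delta_{kl}=\pi_k\pi_l-\pi_{kl}$ lies in $[0,\pi_k\pi_l]$, and $\sum_{l\ne k}\Delta_{kl}=\pi_k(1-\pi_k)$. By H3, the units in the cube of side $u$ centred at $x_k$ contribute at most $\pi_k(1-A^{-1}-\pi_k)$ to this sum. At least $\pi_k/A$ thus comes from units at distance at least $u/2$. Summing the Sen-Yates-Grundy formula over the coordinate functions gives
$$\sum_zV\{I(z)\}=\frac12\sum_{k\ne l}\Delta_{kl}|x_k-x_l|^2\ge\frac{nu^2}{8A}.\qquad∎$$

The second part covers every implementation of pivotal sampling, including the local pivotal method. Indeed, the product of the current probabilities of two units is a supermartingale along the duels, however these are chosen (Srinivasan, 2001).

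## 5 The case of a regular grid

Let $N=q^d$ with $q\ge2$, let the units be the points of $\{0,1/q,\ldots,(q-1)/q\}^d$, and let $4\le n\le N/2$. For any inclusion probabilities between $\theta/2$ and $3\theta/2$, assumptions H1 to H3 hold with $A=2^{d+1}$ and $1/q\le h<2/q$. For H3, a cube of side $u$ contains either at most one unit or at most $(2uq)^d$ units.

**Theorem 3.** *On this grid, there are inclusion probabilities between $\theta/2$ and $3\theta/2$ for which, for every $s>0$ with $s\ne1+d/2$,*
$$\inf_{\text{designs}}\ \sup_{\|z\|_s\le1}V(\hat t_{y^z}/N)\ \asymp\ n^{-1-2s/d}+n^{-2}N^{-2/d},$$
*with constants depending only on $d$ and $s$. The infimum may be taken over all without-replacement designs with these inclusion probabilities, or only over those which are more efficient than multinomial sampling. If $q$ is even and $n$ is odd, equal probabilities may be used.*

**Proof.** The upper bound is Theorem 1 with $r=\lceil s\rceil$. The first term of the lower bound is given by Theorem 2.

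For the second term, let $z$ be the first coordinate, so that $\|z\|_s\le1$ and $qI(z)$ is an integer. If its mean $q\pi(z)$ lies in $\mathbb Z+1/2$, then $V\{I(z)/n\}\ge(2qn)^{-2}$ under any design.

With equal probabilities, this mean is $n(q-1)/2$, which settles the case where $q$ is even and $n$ is odd. In general, take $\pi_k=\theta[1+\tau\{z(x_k)-\bar z\}]$ with $|\tau|\le1$, where $\bar z$ is the population mean of $z$. This shifts $q\pi(z)$ by $\tau n(q^2-1)/(12q)$. The coefficient of $\tau$ is at least $1/2$, so a suitable $\tau$ exists. ∎

In the plane and for $s>2$, the sample size alone determines the optimal rate when $N\ge n^{s-1}$. For smaller populations, the rounding term $n^{-2}N^{-1}$ dominates. At the single value $s=1+d/2$, our upper and lower bounds differ by at most a factor of order $\log n$. We do not know whether this factor is needed.
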